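# The Size of Minimal Unsatisfiable Systems of Mixed-Integer Difference Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsatisfiable system of inequalities $x_j-x_i\le a_{ij}$ in $n$ unknowns contains an unsatisfiable subsystem of at most $n$ inequalities, provided that the unknowns are all real or all integer. This paper asks how many inequalities are needed when $r\ge1$ unknowns are real and $s\ge1$ are integer. The worst-case number is exactly $\Delta(r,s)+2s$, where $\Delta(r,s)$ is the number of edges needed, in the worst case, to preserve $s$ distances in a weighted directed graph on $r$ vertices. Known bounds on $\Delta$ then place the worst case for $n$ unknowns between $\Omega(n^{4/3})$ and $O(n^{3/2})$. When the $a_{ij}$ have a common denominator $D=o(n^{1/6})$, the worst case is $(1-o(1))Dn$. With three classes of unknowns (reals, integers, and multiples of an integer that grows with $n$), $\Omega(n^{7/5})$ inequalities can be needed.

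## 1. INTRODUCTION

When a system of inequalities $x_j-x_i\le a_{ij}$ has no real solution, the reason is a simple cycle of negative weight in its constraint graph. The same holds for integer solutions once the weights are rounded down. A layout compactor or a scheduler can therefore explain a failure by displaying at most one constraint per unknown. Leiserson and Saxe [11] gave an efficient algorithm for the problem in which both kinds of unknown occur.

PROBLEM MI. *We are given a directed graph $G=(V,E)$, a real weight $a_{ij}$ for each edge $(i,j)$, and a partition of $V$ into real vertices $V_R$ and integer vertices $V_I$. Decide whether some vector $x$, with $x_i\in\mathbf Z$ for $i\in V_I$, satisfies $x_j-x_i\le a_{ij}$ on every edge.*

If such a vector exists, $G$ is *satisfiable*. We write $r=|V_R|$, $s=|V_I|$, and $n=|V|$. A *core* is an unsatisfiable graph that becomes satisfiable when any one edge is deleted. Isolated vertices are allowed. Every unsatisfiable graph contains a core, and it may contain only one. This paper studies how long the explanation of a failure may have to be.

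PROBLEM C. *Determine the largest number $h(r,s)$ of edges in a core with $r$ real and $s$ integer vertices.*

A mixed core need not be a simple cycle. For example, four inequalities in three unknowns can state that a real unknown equals one integer and exceeds another by $1/2$. All four are needed for the contradiction.

The number $h(r,s)$ is a Helly number. For arbitrary linear inequalities, the corresponding number is $(r+1)2^s$, by a theorem of Hoffman [9] and of Averkov and Weismantel [2]. For difference constraints, Algorithm U of [11] yields the bound $(r+1)s$ when $s\ge1$, which is quadratic in $n$. Later work on these systems treats convex hulls [4], congruence constraints [12], and linear optimization [13], and small infeasible subsystems of general mixed-integer programs have been studied computationally [6]. We know of no earlier subquadratic upper bound or superlinear lower bound for Problem C.

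Our main result is the identity

$$h(r,s)=\Delta(r,s)+2s\qquad(r,s\ge1),$$

where $\Delta$ is the extremal function of the *distance preservers* of Coppersmith and Elkin [5], taken over weighted directed graphs. It follows that $O(n^{3/2})$ inequalities always suffice to explain a failure, and that $\Omega(n^{4/3})$ are sometimes necessary. We do not close the gap between these exponents. The identity shows that it is the same gap as for distance preservers, which to our knowledge is open. For weights with a common denominator $D=o(n^{1/6})$, we do obtain an asymptotically exact answer.

Section 2 reviews the elimination of real vertices. Section 3 treats weights with a small common denominator. Section 4 collects the facts about distance preservers that Section 5 uses to prove the identity and its consequences. Section 6 turns to the multiple periodic constraints of [11]. It shows that cores remain subquadratic for any fixed number of periods that divide one another, and it combines the constructions of Sections 3 and 4 to obtain cores of size $\Omega(n^{7/5})$ with three classes of unknowns.

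## 2. NEGATIVE CYCLES AND THE ELIMINATION OF REAL VERTICES

This section restates the idea behind Algorithm U of [11], which is due to Leiserson, Rose, and Saxe, in the form that we need.

Paths and cycles may repeat vertices unless they are called simple. Let $G_R$ be the subgraph induced by the real vertices. If $G$ is a core and $G_R$ has a negative cycle, then $G$ is a simple cycle with at most $r$ edges. We may therefore concentrate on the case in which $G_R$ has no negative cycle.

A *segment* is a path with at least one edge whose ends lie outside $V_R$ and whose interior vertices lie in $V_R$. The two ends may coincide. The *eliminated graph* $G^*$ has vertex set $V-V_R$. It has an edge $(u,v)$ whenever some segment leads from $u$ to $v$, and the weight $b_{uv}$ of this edge is the least weight of such a segment.

LEMMA 1. *Suppose that $G_R$ has no negative cycle. An assignment $x$ on $V-V_R$ extends to an assignment satisfying all inequalities of $G$ if and only if it satisfies the inequalities of $G^*$.*

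*Proof.* Necessity follows by summing the inequalities along a segment. For sufficiency, let $y$ be a solution to $G_R$. Let $d(u,w)$ be the least weight of a path from $u$ to $w$ on which every vertex after $u$ is real, or $\infty$ if there is none. For $w\in V_R$, put

$$x_w=\min\Bigl(y_w+K,\ \min_{u\notin V_R}\bigl(x_u+d(u,w)\bigr)\Bigr).$$

Every edge into a real vertex is then satisfied, as is every edge with no real end. Consider an edge $(w,v)$ with $w\in V_R$ and $v\notin V_R$. The inequalities of $G^*$ give $x_v\le x_u+d(u,w)+a_{wv}$ for all $u\notin V_R$. Also, $x_v\le y_w+K+a_{wv}$ if $K$ is large enough. □

Thus an instance of Problem MI with no negative cycle in $G_R$ is unsatisfiable exactly when $G^*$, with weights $\lfloor b_{uv}\rfloor$, has a negative simple cycle. Such a cycle consists of at most $s$ segments. The segments may cross one another at real vertices, and the size of a core depends on how often they can be forced to do so.

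## 3. CORES WITH A SMALL COMMON DENOMINATOR

In this section all weights are multiples of $1/D$, where $D$ is a positive integer. The upper bound comes from listing the possible fractional parts of each real unknown, a device also used in [4].

LEMMA 2. *A core whose weights are multiples of $1/D$ has at most $Dr+s$ edges.*

*Proof.* We may assume that $G_R$ has no negative cycle. Form a graph on $Dr+s$ *states* $(v,\rho)$, where $\rho\in\{0,1/D,\ldots,(D-1)/D\}$ if $v$ is real and $\rho=0$ if $v$ is integer. For each edge $(u,v)$ and each state $(u,\rho)$, add a transition of weight $\lfloor\rho+a_{uv}\rfloor$ to $(v,\rho')$. Here $\rho'$ is the fractional part of $\rho+a_{uv}$ if $v$ is real, and is zero otherwise.

A segment of weight $b$ from $u$ to $v$ lifts to a path of weight $\lfloor b\rfloor$ from $(u,0)$ to $(v,0)$. By Lemma 1, the state graph has a negative cycle, and hence a negative simple cycle. This cycle visits an integer vertex, since otherwise it would project to a cycle of the same weight in $G_R$. It therefore projects to a cyclic sequence of segments whose rounded weights have a negative sum. These segments form an unsatisfiable subgraph with at most $Dr+s$ edges, which must contain every edge of the core. □

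To attain the bound with few integer vertices, we pass $D$ long segments through every real vertex. We use lattice lines whose directions are in convex position, as is common in lower bounds for shortcuts and preservers [1, 5, 8]. The integer vertices cause these lines to be traversed one after another.

It is convenient to multiply all weights and unknowns by $D$. The weights then become integers, and the integer unknowns become multiples of $D$. We write $z_i$ both for the $i$th such vertex and for its unknown.

CONSTRUCTION B *(Boxes, with positive integer parameters $D,L,g$).*

**B1.** The real vertices form $g$ disjoint *boxes*, numbered from 1 to $g$. Each is a copy of
$$\{0,\ldots,L-1\}\times\{0,\ldots,LD-1\}\times\{0,\ldots,LD^2-1\}.$$

**B2.** For $c=1,\ldots,D$, join $v$ to $v+(1,c,c^2)$ whenever both lie in the same box. This *box edge* has weight zero and *color* $c$. For each $c$, the maximal paths of color $c$ partition the real vertices. Call these paths *tracks*. A track may be a single vertex.

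**B3.** Put $f_c(v)=c^2v_1-2cv_2+v_3$, which is constant on each track of color $c$. Number the tracks $1,\ldots,s$, first by increasing color, then by increasing box number, and then by nonincreasing $f_c$. Let track $i$ have color $c_i$, first vertex $\sigma_i$, and last vertex $\tau_i$.

**B4.** Add unknowns $z_1,\ldots,z_s\in D\mathbf Z$. For each $i$, add an *entry* $(z_i,\sigma_i)$ of weight $-c_i$. For $i<s$, add an *exit* $(\tau_i,z_{i+1})$ of weight $D+c_i-1$. The last exit is $(\tau_s,z_1)$, of weight $c_s-1$.

The next lemma records more about the solutions than this section requires. We shall use the additional information in Section 6.

LEMMA 3. *Construction B produces a core. Moreover, let $e$ be an edge, the entry, or the exit of a track of color $c$ in box $\alpha$. The graph without $e$ has a solution in which every box vertex is either low, with value $-c$, or high, with value $1-c$. In this solution, all boxes before $\alpha$ are low and all boxes after $\alpha$ are high.*

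*Proof.* For $i<s$, summing along track $i$ with its entry and exit gives $z_{i+1}\le z_i+D-1$. Hence $z_{i+1}\le z_i$. The last track gives $z_1\le z_s-1$, so the graph is unsatisfiable.

Now let $e$ belong to track $i$. Set $z_j=0$ for $j\le i$ and $z_j=D$ for $j>i$. Make a box vertex low if it lies on a track $j<i$ of color $c$, or if it lies on track $i$ before $e$. Make all other box vertices high. The boxes before and after $\alpha$ are as claimed. It remains to check the edges other than $e$.

A box edge is violated only if it leads from a low vertex to a high one. No edge of color $c$ other than $e$ does so. An edge of color $c'\ne c$ increases $f_c$ by $(c-c')^2>0$, so it leads from one track of color $c$ to an earlier one. If its tail is low, so is its head.

For $j\le i$, entry $j$ requires $x_{\sigma_j}\le-c_j$. This is automatic if $c_j<c$. If $c_j=c$, then $\sigma_j$ is low unless the entry is $e$. For $j>i$, entry $j$ holds because $x_{\sigma_j}\le0\le D-c_j$.

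For $j<i$, exit $j$ holds because $z_{j+1}=0$ and $x_{\tau_j}\ge-D$. For $j\ge i$, including $j=s$, exit $j$ requires $x_{\tau_j}\ge1-c_j$. This is automatic if $c_j>c$. If $c_j=c$, then $\tau_j$ is high unless the exit is $e$. □

Every box vertex has $D$ incoming edges and every $z_i$ has one, so this core has exactly $Dr+s$ edges. A track of color $c$ starts at $v$ only if $v_1<1$, $v_2<c$, or $v_3<c^2$. Each condition holds for at most a $1/L$ fraction of a box. Hence

$$r=gL^3D^3,\qquad s\le 3Dr/L.\tag{1}$$

Given $n$ and $D=o(n^{1/6})$, take $g=1$ and let $L$ be the largest integer with $L^3D^3+3L^2D^4\le n$. Then $L/D\to\infty$, and so $r=(1-o(1))n$. Dividing the weights by $D$ and adding isolated vertices gives an instance of Problem MI on $n$ vertices. Together with Lemma 2, this establishes our first theorem.

THEOREM 4. *If $D=o(n^{1/6})$, then the largest core on $n$ vertices whose weights are multiples of $1/D$ has $(1-o(1))Dn$ edges.*

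## 4. DISTANCE PRESERVERS AND REWEIGHTING

For unrestricted weights, the limit on the size of a core comes from the structure of shortest paths. The two bounds in this section are essentially those of Coppersmith and Elkin [5]. We include short proofs for directed graphs.

Let $H$ be a directed graph with nonnegative weights. Let $(\sigma_1,\tau_1),\ldots,(\sigma_s,\tau_s)$ be pairs of vertices with $\tau_i$ reachable from $\sigma_i$. Pairs may repeat, and $\sigma_i=\tau_i$ is allowed. A *preserver* is a subgraph in which each distance from $\sigma_i$ to $\tau_i$ is the same as in $H$. We define $\Delta(r,s)$ to be the least number such that any $s$ pairs in any such graph on $r$ vertices have a preserver with at most $\Delta(r,s)$ edges.

The same bound applies to graphs with negative weights but no negative cycle. Indeed, if $y$ is a real solution to such a graph, the reweighting $a_{ij}+y_i-y_j$ makes all weights nonnegative and leaves the shortest paths unchanged.

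LEMMA 5. $\Delta(r,s)\le r\sqrt{2s}$.

*Proof.* Increase the weights by small generic amounts, so that shortest paths become unique and remain shortest for the original weights. The union of the $s$ shortest paths is a preserver. Assign each of its edges to one path containing it, and suppose that path $i$ receives $m_i$ edges.

Path $i$ determines $m_i(m_i+1)/2$ ordered pairs $(u,v)$ in which $u$ is the tail of one of its assigned edges and $v$ is the head of the same or a later assigned edge. Such a pair identifies $i$, because the first edge of the unique shortest path from $u$ to $v$ is assigned to path $i$. Thus $\sum m_i^2\le2r^2$, and the Cauchy–Schwarz inequality gives $\sum m_i\le r\sqrt{2s}$. □

The lower bound uses lines in a plane grid.

CONSTRUCTION P *(Plane grid, with positive integer parameters $g,m,\ell$).*

**P1.** The vertices are the integer points $(t,y)$ with $0\le t\le\ell$ and $1\le y\le m+g\ell$.

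**P2.** For $1\le\alpha\le g$ and $1\le\beta\le m$, include the *line* $\Lambda_{\alpha\beta}$. This is the directed path through the points $(t,\beta+\alpha t)$ for $t=0,\ldots,\ell$. Each of its edges has *slope* $\alpha$ and weight $\alpha^2$.

The lines are edge-disjoint, and lines of equal slope are vertex-disjoint. Each slope has its own reweighting $\pi_\alpha(t,y)=2\alpha y-\alpha^2t$. For an edge $(w,w')$ of slope $\alpha'$, we have

$$\alpha'^2+\pi_\alpha(w)-\pi_\alpha(w')=(\alpha-\alpha')^2.\tag{2}$$

LEMMA 6. $\Delta(4g^3,g^3)\ge g^4$ *for every positive integer $g$.*

*Proof.* By (2), each line is the unique shortest path between its ends. A preserver for these $gm$ pairs must therefore contain all $gm\ell$ edges. Take $\ell=g$ and $m=g^2$. □

## 5. THE LARGEST CORE FOR PROBLEM MI

This section proves that cores and preservers have the same extremal function, apart from two edges for each integer vertex. We begin with the upper bound. The following lemma applies whatever periodicity requirements are placed on the vertices outside $V_R$, with the same requirements imposed in $G^*$.

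LEMMA 7. *Let $G$ be a core with $r$ real vertices and no negative cycle in $G_R$. If $G^*$ has an unsatisfiable subgraph with at most $q$ edges, then $G$ has at most $\Delta(r,q)+2q$ edges.*

*Proof.* Choose a least-weight segment for each of these edges of $G^*$. Each segment either is a single edge or consists of a first edge, a shortest path in $G_R$, and a last edge. Keep the first and last edges of all the segments. Also keep a preserver in $G_R$, with at most $\Delta(r,q)$ edges, for the ends of the shortest paths. The edges kept imply all the chosen inequalities of $G^*$. They are therefore unsatisfiable, and so they include every edge of $G$. □

For Problem MI we may take $q=s$, by Section 2. A core with a negative cycle in $G_R$ has at most $r$ edges, and a directed path shows that $\Delta(r,s)\ge r-1$. Thus $h(r,s)\le\Delta(r,s)+2s$ whenever $r,s\ge1$.

For the lower bound, we must make a contradiction depend on $s$ different distances in one graph. The difficulty is that a path entering at $\sigma_i$ may leave at some other $\tau_j$. We give each pair its own fractional offset, so that rounding makes such paths harmless.

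Let $H$ be a graph with nonnegative weights and $s$ pairs, and let $d_i$ be the distance from $\sigma_i$ to $\tau_i$. Choose $\gamma>0$ so that, for every $i$ and in every subgraph of $H$, this distance is either $d_i$ or at least $d_i+\gamma$. Scale the weights and $\gamma$ together so that $d_i+\gamma\le1/s$ for all $i$.

CONSTRUCTION R *(Ring).*

**R1.** Take $H$, with all its vertices real, and add integer vertices $z_1,\ldots,z_s$.

**R2.** For each $i$, add an entry $(z_i,\sigma_i)$ of weight $-i/s$.

**R3.** For $i<s$, add an exit $(\tau_i,z_{i+1})$ of weight $1+i/s-d_i-\gamma$. The last exit is $(\tau_s,z_1)$, of weight $1-d_s-\gamma$.

LEMMA 8. *A subgraph of the graph produced by Construction R is unsatisfiable if and only if it contains all entries, all exits, and a preserver for the $s$ pairs.*

*Proof.* Suppose that it contains all of these. For $i<s$, sum along entry $i$, a shortest path, and exit $i$. The result is $z_{i+1}\le z_i+1-\gamma$, and hence $z_{i+1}\le z_i$. For $i=s$ the result is $z_1\le z_s-\gamma$, a contradiction.

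For the converse, fix $i$ and consider assignments of the form

$$z_j=\begin{cases}0&j\le i,\\1&j>i,\end{cases}\qquad x_v=-\frac is+y_v,\quad 0\le y_v\le\frac1s.$$

Every such assignment satisfies entry $j$ and exit $j$ for all $j\ne i$. For $j<i$, the entry holds because $x_{\sigma_j}\le-(i-1)/s\le-j/s$. The exit holds because

$$x_{\tau_j}+1+\frac js-d_j-\gamma\ \ge\ 1-\frac{i-j+1}{s}\ \ge\ 0=z_{j+1}.$$

For $j>i$, the entry holds because $x_{\sigma_j}\le0\le1-j/s$. The exit, including the case $j=s$, requires $x_{\tau_j}\ge-j/s+d_j+\gamma$, and the right side is at most $-i/s$.

The remaining requirements concern only $y$. Entry $i$ requires $y_{\sigma_i}\le0$, exit $i$ requires $y_{\tau_i}\ge d_i+\gamma$, and $y$ must satisfy those edges of $H$ that are present. If entry $i$ is missing, set every $y_v$ to $1/s$. If exit $i$ is missing, set every $y_v$ to $0$. If the $i$th distance is not preserved, set

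$$y_v=\min\bigl(1/s,\ d'(\sigma_i,v)\bigr),$$

where $d'$ denotes distance along the edges of $H$ that are present. In each case we obtain a solution. □

Now choose $H$ on $r$ vertices, and its $s$ pairs, so that every preserver has at least $\Delta(r,s)$ edges. By Lemma 8, the resulting graph is unsatisfiable, and each core in it has at least $\Delta(r,s)+2s$ edges. The two bounds agree, which gives the main theorem.

THEOREM 9. *For all $r,s\ge1$, we have $h(r,s)=\Delta(r,s)+2s$.*

Lemmas 5 and 6 now translate into bounds for Problem MI.

COROLLARY 10. *Every unsatisfiable instance of Problem MI with $r,s\ge1$ has an unsatisfiable subgraph with at most $r\sqrt{2s}+2s=O(n^{3/2})$ edges. There are unsatisfiable instances on $n$ vertices in which every unsatisfiable subgraph has $\Omega(n^{4/3})$ edges.*

Other results on preservers transfer in the same way. For instance, Bodwin [3] proved that $\Delta(r,s)=O(r+r^{2/3}s)$, so cores have linear size whenever $s=O(r^{1/3})$.

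## 6. APPLICATIONS, EXTENSIONS, AND CONCLUSIONS

We first apply Lemma 8 to the problem of finding a shortest explanation. We then consider several classes of periodic unknowns, and finish with two settings in which no subquadratic bound holds.

### Smallest Cores

Some core can always be found with $|E|$ calls to the algorithm of [11], by deleting in turn each edge that is not needed. When the unknowns are all real or all integer, even a smallest core can be found in polynomial time. It suffices to compute, for each $t\le n$, the least weight of a cycle with $t$ edges.

For Problem MI, finding a smallest core is NP-hard. Take an instance of the set covering problem [10] with $s$ elements, each of which lies in some set. Let $H$ have edges of weight zero from a root to each set, and from each set to its elements. Pair the root with every element. If a smallest cover has $\kappa$ sets, then a smallest preserver has $s+\kappa$ edges. By Lemma 8, a smallest core has $3s+\kappa$ edges.

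### Multiple Periodic Constraints

To schedule around both nights and weekends, Leiserson and Saxe allow several classes of unknowns, each restricted to the multiples of its own period. Call the classes *nested* if each period divides the next. The real unknowns, if there are any, count as the finest class. Let $h_k(n)$ be the largest number of edges in a core with at most $n$ vertices and at most $k$ nested classes. The periods may depend on $n$.

THEOREM 11. *For all $k,n\ge1$, we have $h_k(n)\le12\,n^{2-2^{1-k}}$.*

*Proof.* A core with one class has at most $n$ edges. Consider a core with $k\ge2$ classes. If its finest class has a period $p$, round all weights down to multiples of $p$ and declare that class real. This does not change the satisfiability of any subgraph, because a solution can be rounded down to multiples of $p$ without moving the coarser unknowns.

If $G_R$ now has a negative cycle, the core has at most $n$ edges. Otherwise $G^*$ is unsatisfiable by Lemma 1. Since $G^*$ has $k-1$ classes, it contains a core with at most $q=h_{k-1}(n)\le n^2$ edges. Lemmas 5 and 7 bound the number of edges in $G$ by

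$$n\sqrt{2q}+2q\le(2+\sqrt2)\,n\sqrt q.$$

The theorem follows by induction, since $(2+\sqrt2)^2<12$. □

In particular, a core with nested classes and $\Omega(n^2)$ edges must have at least $\lg\lg n-O(1)$ classes.

We next show that three classes already permit a lower bound beyond $n^{4/3}$. The idea is to replace every box edge of Construction B by a long line of Construction P. All the boxes share one grid, with a separate slope for each box.

CONSTRUCTION W *(Weeks, days, and real times, with an integer parameter $D\ge4$).*

**W1.** Apply Construction B with $L=D$ and $g=D^4$. Require the box unknowns to be integers. The $z_i$ remain multiples of $D$.

**W2.** Let $m$ be the number of box edges in one box. Apply Construction P with parameters $g$, $m$, and $\ell=D^3$, and make its vertices real. Multiply its weights by $\varepsilon=1/(g(2\Pi+1))$, where $\Pi$ is the maximum of $|\pi_\alpha(w)|$ over all slopes $\alpha$ and grid vertices $w$.

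**W3.** For each $\alpha$ and $\beta$, let $(u,v)$ be the $\beta$th edge of box $\alpha$, and let $\sigma$ and $\tau$ be the first and last vertices of $\Lambda_{\alpha\beta}$. Replace $(u,v)$ by two *links*, $(u,\sigma)$ and $(\tau,v)$, with weights

$$a_{u\sigma}=-\frac\alpha g+\varepsilon\pi_\alpha(\sigma),\qquad a_{\tau v}=1+\frac\alpha g-\varepsilon\pi_\alpha(\tau)-\varepsilon.$$

LEMMA 12. *The graph produced by Construction W is unsatisfiable, and deleting any grid edge makes it satisfiable.*

*Proof.* By (2), a line and its two links have total weight $1-\varepsilon$. Since $x_u$ and $x_v$ are integers, these edges imply the replaced inequality $x_v\le x_u$. The graph is thus unsatisfiable by Lemma 3.

Delete an edge $f$ of $\Lambda_{\alpha\beta}$, and let $e$ be the box edge that this line replaces. On the box vertices and the $z_i$, use the solution that Lemma 3 provides for $e$. Write $\lambda$ and $\lambda+1$ for its low and high values, both of which are integers.

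Let $T$ consist of the vertices of $\Lambda_{\alpha\beta}$ before $f$, together with all vertices of each other line of slope $\alpha$ that replaces an edge with a low tail. For a grid vertex $w$, put

$$x_w=\lambda-\frac\alpha g+\varepsilon\bigl(\pi_\alpha(w)+[w\notin T]\bigr),$$

where a bracket denotes 1 if its condition holds and 0 otherwise.

The grid edges of slope $\alpha$ other than $f$ are satisfied, because none of them leaves $T$. Every other grid edge is satisfied by (2), since $(\alpha-\alpha')^2\ge1$.

Now consider a line of slope $\alpha'$ from $\sigma$ to $\tau$ that replaces a box edge $(u,v)$. The slacks of its two links are

$$(x_u-\lambda)+\frac{\alpha-\alpha'}g+\varepsilon\bigl(\pi_{\alpha'}(\sigma)-\pi_\alpha(\sigma)-[\sigma\notin T]\bigr),$$

$$(\lambda+1-x_v)+\frac{\alpha'-\alpha}g+\varepsilon\bigl(\pi_\alpha(\tau)-\pi_{\alpha'}(\tau)-[\tau\in T]\bigr).$$

If $\alpha'<\alpha$, then $u$ and $v$ are both low. If $\alpha'>\alpha$, they are both high. In either case the first two terms of each slack sum to at least $1/g$, while the last term is at least $-1/g$.

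If $\alpha'=\alpha$, the slacks reduce to $(x_u-\lambda)-\varepsilon[\sigma\notin T]$ and $(\lambda+1-x_v)-\varepsilon[\tau\in T]$. The first is nonnegative because $\sigma\in T$ whenever $u$ is low. The second is plainly nonnegative if $\tau\notin T$. If $\tau\in T$, then $(u,v)\ne e$ and $u$ is low. Hence $v$ is low, and the slack is $1-\varepsilon\ge0$. □

By (1), each box has $D^6$ vertices and at most $3D^6$ tracks. A track has one edge fewer than it has vertices, so $(D-3)D^6\le m\le D^7$. The boxes and the $z_i$ contribute at most $4D^{10}$ vertices. The grid contributes $(\ell+1)(m+g\ell)\le4D^{10}$ more. By Lemma 12, every core in this graph contains all $gm\ell\ge(D-3)D^{13}$ grid edges. Taking $D=\lfloor(n/8)^{1/10}\rfloor$ yields the following bound.

THEOREM 13. $h_3(n)=\Omega(n^{7/5})$.

### Periods Which Are Not Nested

The divisibility hypothesis in Theorem 11 cannot be dropped, even for three classes. Let $p\ge2$. For $0\le u<p$ and $0\le v\le p$, take real unknowns $t,x_u,y_v$ and periodic unknowns $X_u\in p\mathbf Z$ and $Y_v\in(p+1)\mathbf Z$. Impose the inequalities

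$$x_u\le t\le y_v,\qquad y_v-x_u\le1,$$

$$u+1\le x_u-X_u\le u+p-1,\qquad v+1\le y_v-Y_v\le v+p.$$

A solution remains a solution when rounded down, so we need only consider integers. The second line then says that $x_u\not\equiv u\pmod p$ and $y_v\not\equiv v\pmod{p+1}$. If $t$ has residues $u$ and $v$ modulo $p$ and $p+1$, then $x_u\le t-1$ and $y_v\ge t+1$, a contradiction.

If the inequality $y_v-x_u\le1$ is deleted, choose $t$ with these two residues by the Chinese remainder theorem. Set $x_u=t-1$ and $y_v=t+1$, and set the other real unknowns to $t$. This assignment extends to a solution. Every core in this system of $4p+3$ unknowns therefore has at least $p(p+1)$ edges.

### Linear Objectives

Corollary 10 also does not extend to explanations of optimality. For $s\ge2$, take integers $z_1\le\cdots\le z_s\le z_1+1$ and $r$ real unknowns with $x_v\le z_j-j/s$ for all $v$ and $j$. These are $r$ copies of a mixing set [7] that share their integer unknowns. We maximize

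$$\sum_v\Bigl(x_v-\frac1s\sum_jz_j\Bigr).$$

Up to an integer translation, $z$ consists of $i$ zeros followed by $s-i$ ones, for some $i\ge1$. The best value of each $x_v$ is then $-i/s$, so the optimum is $-r$ for every $i$. Deleting the inequality $x_v\le z_i-i/s$ allows $x_v$ to rise by $1/s$ for that choice of $i$. All $rs$ of these inequalities are thus needed to determine the optimum.

### Conclusions

Mixing real and integer unknowns raises the worst-case size of a core from linear to superlinear, but leaves it subquadratic. By Theorem 9, improving either exponent in Corollary 10 is equivalent to improving the corresponding exponent for $\Delta(n,n)$. For three nested classes, our bounds are $\Omega(n^{7/5})$ and $O(n^{7/4})$. We do not know whether some exponent smaller than 2 is valid for every number of nested classes.

## REFERENCES

1. A. ABBOUD AND G. BODWIN, Reachability preservers: New extremal bounds and approximation algorithms, *in* "Proceedings, 29th ACM–SIAM Symposium on Discrete Algorithms," 2018.
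2. G. AVERKOV AND R. WEISMANTEL, Transversal numbers over subsets of linear spaces, *Adv. Geom.* **12** (2012), 19–28.
3. G. BODWIN, New results on linear size distance preservers, *SIAM J. Comput.* **50** (2021), 662–673.
4. M. CONFORTI, M. DI SUMMA, F. EISENBRAND, AND L. A. WOLSEY, Network formulations of mixed-integer programs, *Math. Oper. Res.* **34** (2009), 194–209.
5. D. COPPERSMITH AND M. ELKIN, Sparse sourcewise and pairwise distance preservers, *SIAM J. Discrete Math.* **20** (2006), 463–501.
6. M. FISCHETTI, Lower bounds for minimum-cardinality infeasible subsystems in mixed-integer linear programs, arXiv:2611.39046, 2026.
7. O. GÜNLÜK AND Y. POCHET, Mixing mixed-integer inequalities, *Math. Program.* **90** (2001), 429–457.
8. W. HESSE, Directed graphs requiring large numbers of shortcuts, *in* "Proceedings, 14th ACM–SIAM Symposium on Discrete Algorithms," 2003.
9. A. J. HOFFMAN, Binding constraints and Helly numbers, *Ann. New York Acad. Sci.* **319** (1979), 284–288.
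10. R. M. KARP, Reducibility among combinatorial problems, *in* "Complexity of Computer Computations," pp. 85–103, Plenum, New York, 1972.
11. C. E. LEISERSON AND J. B. SAXE, A mixed-integer linear programming problem which is efficiently solvable, *J. Algorithms* **9** (1988), 114–128.
12. A. PITCHANATHAN, A. COHEN, O. ZINENKO, AND T. GROSSER, Strided difference bound matrices, *in* "Computer Aided Verification," 2024; arXiv:2405.11244.
13. G. ZAMBELLI, Mixed-integer dual network problems are solvable in strongly polynomial time, arXiv:2611.14045, 2026.
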